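# With Short Steps, the Descent Modified HS Conjugate Gradient Method Can Leave the Gradient Path and Slide along an Asymptotic Curve

Claude

*Autonomous unpublished manuscript*

**Abstract**

The descent modified HS method of Chen, Zhang, Ye and Chen gives descent directions for all stepsizes. We ask which curve its iterates trace as the step lengths tend to zero. For convex $C^2$ functions it is the steepest descent path. For nonconvex functions it need not be. Let $f$ be smooth, and suppose that its second derivative in the direction of the path is positive at first and then crosses zero transversally, at a point where $\nabla^2f\,\nabla f\ne0$. If the third directional derivative is negative there, the iterates follow the path through this point. If it is positive, they leave the path and approach a uniquely determined curve whose tangent $u$ satisfies $u^T\nabla^2f\,u=0$. We give the differential equation of this curve. With a constant stepsize $\alpha$, its interior arcs take $\Theta(\alpha^{-1/2})$ iterations. We also construct a function $f$ such that the Armijo version of the method, applied to $\alpha f$ for any sufficiently small $\alpha$, escapes a basin that traps the gradient flow. The limit theorems also cover the Hager–Zhang and Dai–Kou directions.

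**Keywords:** HS method, nonconvex optimization, continuous limit, sliding motion

**AMS subject classification:** 90C26, 65K05, 34C45

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ have gradient $g$ and Hessian $H$. To minimize $f$, a conjugate gradient method sets

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k. \tag{1.1}$$

Write $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Several descent versions of the Hestenes–Stiefel (HS) method use

$$\beta_k=\frac{g_{k+1}^Ty_k}{d_k^Ty_k}-\Big(p\frac{\|y_k\|^2}{s_k^Ty_k}+q\frac{s_k^Ty_k}{\|s_k\|^2}\Big)\frac{g_{k+1}^Ts_k}{d_k^Ty_k},\qquad p\ge1,\quad p+q\ge1. \tag{1.2}$$

This two-parameter form is due to Babaie-Kafaki and Ghanbari [1]. Hager and Zhang [6] take $(p,q)=(2,0)$, and the preferred choice of Dai and Kou [4] is $(1,0)$. Chen et al. [2] look for the two-term direction nearest to the improved Perry direction of Yao et al. [11], and propose $(2,1)$. (Their least squares problem is in fact solved by $(2,-1)$. Our results cover both signs.)

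In these papers, convergence for nonconvex functions rests on Wolfe-type conditions, which exclude short steps. Chen et al. also study Armijo backtracking from the unit stepsize, for uniformly convex functions. That search never lengthens a step, so it takes short steps when $f$ is scaled down. This raises the question: *where does the method go when its steps are short?*

One expects the gradient flow. Kovachki and Stuart [7] proved that the heavy ball and Nesterov methods with fixed momentum tend to a time-rescaled gradient flow. Other limits, such as that of Su, Boyd and Candès [9], arise when the momentum is prescribed to approach one. Dai [3] studied conjugate gradient methods with constant stepsizes, with regard to convergence. We know of no earlier description of the limiting path of (1.2).

We show that the expectation is right for convex functions and wrong in general. Call a curve with tangent $u$ *asymptotic* if $u^THu=0$ along it. Its lift is then an asymptotic curve of the graph of $f$, in the sense of surface theory. Near a direction with $u^THu=0$ and $Hu\neq0$, the term $\|y_k\|^2/s_k^Ty_k$ makes the method turn too slowly to cross that direction. The method can therefore be held on an asymptotic curve while the gradient points elsewhere. For example, take

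$$f(\xi,\zeta)=\xi\zeta+\xi^3/6,\qquad x_0=(-1,-3/2).$$

The steepest descent path is $\zeta=-1-\xi^2/2$. The limit of the method follows it until $\xi=0$, and then follows $\zeta=-1-\xi^2/4$ for all $\xi>0$. The behaviour resembles sliding in discontinuous systems [5], although $f$ is smooth and (1.2) contains no switching rule.

Section 2 describes one update of the direction. Section 3 identifies the limits, Section 4 gives examples, and Section 5 concludes.

## 2. The geometry of the modified HS direction

For a unit vector $u$, let $P_u=I-uu^T$ and

$$\nu(x)=-\frac{g(x)}{\|g(x)\|},\quad Q(x,u)=u^TH(x)u,\quad \Gamma(x)=Q(x,\nu(x)),\quad D(x,u)=\nabla^3f(x)[u,u,u].$$

For the iterates, put

$$\ell_k=\|s_k\|,\qquad u_k=\frac{s_k}{\ell_k},\qquad \gamma_k=\frac{s_k^Ty_k}{\ell_k^2},\qquad \chi_k=\frac{|s_k^Ty_k|}{\|s_k\|\|y_k\|}.$$

Thus $\gamma_k$ is the mean of $Q(\cdot,u_k)$ over the $k$th step. Let $\varphi_k$ and $\varphi_k'$ be the angles that $u_k$ makes with $-g_k$ and $-g_{k+1}$. If $s_k^Ty_k=0$, we set $\beta_k=\chi_k=0$.

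Every iteration analysed below has $g_{k+1}^Td_k<0$. In that case the truncations of [2, 4, 6] replace a negative $\beta_k$ by a number in $[\beta_k,0]$. We allow any such replacement.

Let $\Lambda=\max\{p,p+q\}$. The descent estimate in the next lemma is of the known type [4, 6]. The other estimates describe how the direction turns.

**Lemma 2.1.** *Suppose that $g_{k+1}^Tu_k<0$. Then:*

*(a) $g_{k+1}^Td_{k+1}\le-\frac34\|g_{k+1}\|^2$ and $\chi_k^2\|d_{k+1}\|\le2\Lambda\|g_{k+1}\|$.*

*(b) $\tan\varphi_{k+1}\le\big(1-\frac{\chi_k^2}{2\Lambda}\big)\tan\varphi_k'$ and $\|u_{k+1}-u_k\|\le2(\tan\varphi_k'-\tan\varphi_{k+1})$.*

*(c) $\cos\varphi_{k+1}\ge\chi_k/(3\sqrt\Lambda)$.*

*(d) If $0<\chi_k\le\frac12\cos\varphi_k'$, then $\beta_k>0$ and*

$$d_{k+1}=m_ku_k-P_{u_k}g_{k+1},\qquad m_k\ge\frac{\|g_{k+1}\|\cos\varphi_k'}{2\chi_k^2}.$$

*Proof.* The case $\chi_k=0$ is immediate. Otherwise write $g=g_{k+1}$, $u=u_k$, $c=\cos\varphi_k'$, and scale $f$ so that $\|g\|=1$. Decompose $y_k=(u^Ty_k)(u+w)$ with $w\perp u$, so that $1+\|w\|^2=\chi_k^{-2}$. Formula (1.2) becomes

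$$d_{k+1}=-g+bu,\qquad b=g^Tw+(\omega-1)c,\qquad \omega=p\chi_k^{-2}+q\in[\chi_k^{-2},\Lambda\chi_k^{-2}].$$

Let $W=\sqrt{\omega-1}\ge\|w\|$ and $z=cW$. Then

$$|b|\le W(1+z),\qquad -g^Td_{k+1}=1+bc\ge1-z+z^2\ge\tfrac34. \tag{2.1}$$

Truncation preserves (2.1). Also $\|d_{k+1}\|\le1+W+W^2\le2\omega$, which proves (a).

Next,

$$\tan\varphi_{k+1}=\frac{|b|\sin\varphi_k'}{1+bc}=\frac{|bc|}{1+bc}\tan\varphi_k'.$$

If $b\ge0$, the last fraction is $1-1/(1+bc)\le1-1/(2\omega)$, and the direction turns through the angle $\varphi_k'-\varphi_{k+1}$. If $b<0$, the fraction is at most $1/3$, and the direction turns through $\varphi_k'+\varphi_{k+1}\le\frac43\tan\varphi_k'$. Both cases give (b).

Since $1+z\le3(1-z+z^2)$, we have $\tan\varphi_{k+1}\le3W$. Hence $\cos^{-2}\varphi_{k+1}\le9\omega$, which is (c).

Under the hypothesis of (d), $m_k=b+c\ge c\chi_k^{-2}-\chi_k^{-1}\ge\frac12c\chi_k^{-2}>c$. □

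From now on, $c$ and $C$ denote positive constants that do not depend on $k$ or on the stepsizes, and $L$ bounds $\|H\|$ on the compact region in use. We write $A\asymp B$ for $cB\le A\le CB$. We have $|\gamma_k|\le L\chi_k$. Away from stationary points, whenever Lemma 2.1 applies, we also have

$$\varphi_{k+1}\le\varphi_k'\le\varphi_k+C\|y_k\|\le\varphi_k+CL\ell_k. \tag{2.2}$$

The next lemma is the source of the sliding. Where $D>0$, a small positive $\gamma_k$ cannot change sign.

**Lemma 2.2.** *Let $f\in C^3$, and let $K$ be a compact set of pairs $(x,u)$ with $\|u\|=1$, $g^Tu<0$, $Hu\ne0$ and $D>0$. There are $\gamma_*,h_*,c_1,C_1>0$ with the following property. If $(x_{k+1},u_k)\in K$, $0<\gamma_k\le\gamma_*$ and $\ell_k,\ell_{k+1}\le h_*$, then $\|d_{k+1}\|\asymp\gamma_k^{-2}$, $\|u_{k+1}-u_k\|\le C\gamma_k^2$, and*

$$\gamma_{k+1}\ge\gamma_k-C_1\gamma_k^2+c_1\ell_{k+1}\ge\gamma_k/2. \tag{2.3}$$

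*If also $(Hu)^TP_ug>0$ on $K$, the constants can be chosen so that*

$$\gamma_{k+1}\le\gamma_k-c_1\gamma_k^2+C_1(\ell_k+\ell_{k+1}). \tag{2.4}$$

*Proof.* Put $(x,u)=(x_{k+1},u_k)$. Since $y_k/\ell_k=H(x)u+O(h_*)$, we have $\chi_k\asymp\gamma_k$. For small $\gamma_*$, Lemma 2.1(a) and (d) give $m_k\asymp\|d_{k+1}\|\asymp\gamma_k^{-2}$ and $u_{k+1}=u-P_ug/m_k+O(m_k^{-2})$. Therefore

$$Q(x,u_{k+1})-Q(x,u)=-2(Hu)^TP_ug/m_k+O(m_k^{-2}).$$

By Taylor's theorem,

$$\gamma_k=Q(x,u)-\tfrac12D'\ell_k,\qquad \gamma_{k+1}=Q(x,u_{k+1})+\tfrac12D''\ell_{k+1},$$

where $D'$ and $D''$ are values of $D$ at pairs close to $K$. They lie between two positive constants. Combining these identities and decreasing $\gamma_*$ proves the lemma. □

## 3. Convergence analysis

A *run of mesh $h$* is a sequence (1.1)–(1.2) from $x_0$ with arbitrary positive stepsizes such that $\ell_k\le h$ and, unless it stops at a stationary point, $\sum\ell_k=\infty$. Let $X_h(\sigma)$ be the polygon through the iterates, parametrized by arclength, and let $U_h$ be its right derivative. The steepest descent path $Z$ is defined by $Z'=\nu(Z)$ and $Z(0)=x_0$, for as long as $g(Z)\ne0$.

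### 3.1 The limit for convex functions

Part (a) of the following theorem includes uniformly convex functions. We state it more generally for later use.

**Theorem 3.1.** *Let $f\in C^2$, let $Z$ be defined on $[0,S]$, and let $h$ be small.*

*(a) If $\Gamma(Z)>0$ on $[0,S]$, then $\|X_h-Z\|+\|U_h-Z'\|\le Ch$ and $\gamma_k\ge c$ on $[0,S]$.*

*(b) If $f$ is convex, then $\|X_h-Z\|+\|U_h-Z'\|\le C\sqrt h$ on $[0,S]$.*

*Proof.* Take a compact tube around $Z$ on which $g\ne0$ and, in case (a), $\Gamma>0$. We argue inductively while the polygon is in the tube and the angles are below a small fixed constant. Put $T_k=\tan\varphi_k$ and $T_k'=\tan\varphi_k'$, so that $T_0=0$.

In case (a), $\gamma_k$ is close to $\Gamma(x_k)$, so $\gamma_k\ge c$ and $\chi_k\ge c/L$. Lemma 2.1(b) and (2.2) give $T_{k+1}\le\rho(T_k+Ch)$ with a fixed $\rho<1$. Hence $T_k=O(h)$.

In case (b), convexity gives $\|y_k\|^2\le Ls_k^Ty_k$, that is, $\|y_k\|\le L\chi_k\ell_k$. Thus $T_k'\le T_k+C\chi_k\ell_k$, and

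$$T_{k+1}^2\le T_k^2+2C\ell_k\chi_kT_k'-\frac{(\chi_kT_k')^2}{2\Lambda}\le T_k^2+2\Lambda C^2\ell_k^2.$$

Summation gives $T_k^2=O(h)$.

So the angles stay small, and $U_h-\nu(X_h)$ is $O(h)$ or $O(\sqrt h)$ respectively. Gronwall's inequality gives the estimates and keeps the polygon in the tube. □

### 3.2 The limit for general functions

Without convexity, only one other kind of motion is possible.

**Theorem 3.2.** *Let $f\in C^2$. Consider runs with $h\to0$ whose polygons on $[0,S]$ lie in a fixed compact set without stationary points. Along a subsequence, $X_h\to X$ uniformly and $U_h\to U$ pointwise, where $U$ has bounded variation and $X'=U$ almost everywhere. For almost every $\sigma$,*

$$U=\nu(X)\qquad\text{or}\qquad Q(X,U)=0. \tag{3.1}$$

*Proof.* Put $G_k=-g_k^Tu_k$, so that $-g_{k+1}^Tu_k=G_k-\gamma_k\ell_k$. Lemma 2.1 applies as long as $G_k>Lh$. Part (b) then gives $G_{k+1}\ge G_k-L\chi_k\ell_k$, and part (c) gives $\chi_k\le CG_{k+1}$. Hence $G_k\le(1+C\ell_k)G_{k+1}$. By induction, $G_k\ge G_0e^{-CS}>2Lh$ for small $h$.

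The angles therefore stay away from $\pi/2$, and (2.2) gives $\tan\varphi_k'\le\tan\varphi_k+C\ell_k$. Consequently $\sum(\tan\varphi_k'-\tan\varphi_{k+1})\le C$. By Lemma 2.1(b),

$$\sum\|u_{k+1}-u_k\|\le C,\qquad \sum\gamma_k^2\varphi_k'\ell_k\le L^2h\sum\chi_k^2\tan\varphi_k'\le Ch.$$

The first bound and Helly's selection theorem give the subsequence. The second bound and uniform continuity give

$$\int_0^SQ(X_h,U_h)^2\,\|U_h-\nu(X_h)\|\,d\sigma\to0.$$

Dominated convergence proves (3.1). □

We now decide which alternative occurs at the first point where Theorem 3.1(a) ceases to apply.

**Assumption 3.1.** The function $f$ is $C^\infty$. For some $\bar\sigma>0$, we have $\Gamma(Z)>0$ on $[0,\bar\sigma)$ and $\Gamma(\bar x)=0$ at $\bar x=Z(\bar\sigma)$. With $\bar u=\nu(\bar x)$ and $\bar b=H(\bar x)\bar u$, we have $\bar b\ne0$ and

$$\theta:=\frac{\|g(\bar x)\|\,D(\bar x,\bar u)}{2\|\bar b\|^2}<1.$$

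Here $\bar b\perp\bar u$, and differentiation gives

$$Z''(\bar\sigma)=-\frac{\bar b}{\|g(\bar x)\|},\qquad \nabla\Gamma(\bar x)^T\bar u=-\frac{2(1-\theta)\|\bar b\|^2}{\|g(\bar x)\|}. \tag{3.2}$$

So $\theta<1$ says only that $\Gamma(Z)$ crosses zero transversally.

Define

$$\mathcal N=\{(x,u):\|u\|=1,\ Q(x,u)=0\},\qquad \mathcal N_+=\{(x,u)\in\mathcal N:\ g^Tu<0,\ D>0,\ g^THu>0\}.$$

The *sliding equation* on $\mathcal N_+$ is

$$Y'=V,\qquad V'=-\frac{D(Y,V)}{2\,g(Y)^TH(Y)V}\,P_Vg(Y). \tag{3.3}$$

It turns the tangent towards $-g$ at exactly the rate that keeps $Q=0$, and it does not involve $p$ or $q$. At $(\bar x,\bar u)$ its right side has the form $0/0$, so existence and uniqueness need a proof.

We remove the singularity by a change of time, as is standard for constrained equations [10]. We then use Shoshitaishvili's reduction principle [8, Section 5.1]: near an equilibrium, a smooth flow is topologically equivalent to the product of its restriction to a centre manifold and the hyperbolic part of its linearization.

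**Lemma 3.1.** *Suppose that Assumption 3.1 holds with $\theta>0$. Then (3.3) has exactly one maximal solution $(Y,V):(\bar\sigma,\sigma^*)\to\mathcal N_+$ that tends to $(\bar x,\bar u)$ as $\sigma\downarrow\bar\sigma$. It satisfies $Y''(\bar\sigma+)=\theta Z''(\bar\sigma)$.*

*Proof.* Since $\bar b\ne0$, the set $\mathcal N$ is a manifold of dimension $2n-2$ near $\bar z=(\bar x,\bar u)$. Put $r=P_ug$, so that $r^THu=g^THu$ on $\mathcal N$. Multiplying (3.3) by $2g^THu$ gives the smooth field

$$F(x,u)=\big(2(r^THu)u,\ -Dr\big),$$

which is tangent to $\mathcal N$. It vanishes on $E=\{(x,\nu(x)):\Gamma(x)=0\}$, which by (3.2) is a manifold of dimension $n-1$ near $\bar z$.

The linearization of $F$ at $\bar z$ is $JR$, where $R$ is the differential of $r$:

$$R(\dot x,\dot u)=P_{\bar u}H\dot x+\|g\|\dot u,\qquad Ja=\big(2(\bar b^Ta)\bar u,\,-Da\big)\quad(a\perp\bar u).$$

On $\bar u^\perp$ we have $RJ=2(\bar b\bar b^T-\theta\|\bar b\|^2I)$. Since $0<\theta<1$, the map $JR$ has one positive eigenvalue, with eigenvector $J\bar b$. It also has $n-2$ negative and $n-1$ zero eigenvalues.

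Hence $E$ is a centre manifold, and the flow on it is trivial. By the reduction principle, exactly two nonconstant orbits tend to $\bar z$ in backward time. They are the two halves of the unstable curve, which is smooth and tangent to $J\bar b$.

The derivative of $r^THu$ in the direction $J\bar b$ is $2(1-\theta)\|\bar b\|^4>0$. So exactly one half lies in $\mathcal N_+$ near $\bar z$. Parametrizing it by the arclength of $x$ gives existence. Every solution as in the statement is a reparametrized orbit of $F$, which gives uniqueness. Finally, $J\bar b=(2\|\bar b\|^2\bar u,-D\bar b)$ and (3.2) give the value of $Y''$. □

The next lemma shows that a run which has reached a solution of (3.3) follows it.

**Lemma 3.2.** *Let $f\in C^\infty$, and let $(Y,V):[\sigma_1,\sigma_2]\to\mathcal N_+$ be any solution of (3.3). Suppose that $(X_h,U_h)(\sigma_1)\to(Y,V)(\sigma_1)$ as $h\to0$, and that $\gamma_k>0$ on the step containing $\sigma_1$. Then $(X_h,U_h)\to(Y,V)$ uniformly on $[\sigma_1,\sigma_2]$, and $\gamma_k>0$ there for small $h$.*

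*Proof.* Both parts of Lemma 2.2 apply on a compact neighbourhood of the solution. Take a thinner neighbourhood $K'$ on which $|Q|\le\gamma_*/2$. While the run is in $K'$, (2.3) and (2.4) give

$$0<\gamma_{k+1}\le\max\{\gamma_k,C\sqrt h\}.$$

The initial $\gamma_k$ tends to zero. Hence $Q(X_h,U_h)$ and the jumps of $U_h$ tend to zero uniformly.

For $(x,u)\in K'$, let $t(x,u)$ be the small root of

$$(u-tP_ug)^TH(u-tP_ug)=0,$$

and let $\Phi(x,u)$ be the unit vector along $u-tP_ug$. Since $(Hu)^TP_ug\ge c$, the implicit function theorem applies if $K'$ is thin enough. It shows that $\Phi$ is smooth and that $\Phi-u=O(|Q|)$. On $\mathcal N$ we have $t=0$, and implicit differentiation gives

$$\partial_x\Phi(x,u)\,u=-\frac{D(x,u)}{2g^THu}P_ug. \tag{3.4}$$

The vector $\Phi(x,u)$ is the only unit vector near $u$ in the plane $\operatorname{span}\{u,g(x)\}$ at which $Q(x,\cdot)$ vanishes. A two-term update does not change this plane. Therefore

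$$\Phi(x_{k+1},u_{k+1})=\Phi(x_{k+1},u_k).$$

It follows that $\tilde U_h=\Phi(X_h,U_h)$ is continuous, with derivative $\partial_x\Phi(X_h,U_h)U_h$ between vertices. Also $\tilde U_h-U_h\to0$ uniformly. By (3.4), the pair $(X_h,\tilde U_h)$ satisfies (3.3) up to a uniform error $o(1)$. Gronwall's inequality gives the convergence and shows that the run stays in $K'$. □

We can now prove the main result.

**Theorem 3.3.** *Suppose that Assumption 3.1 holds, and consider any runs with $h\to0$.*

*(a) If $\theta<0$, then $X_h\to Z$ uniformly on $[0,\bar\sigma+\delta]$ for some $\delta>0$.*

*(b) If $\theta>0$ and $\bar\sigma<S<\sigma^*$, then $(X_h,U_h)$ converges uniformly to $(Z,Z')$ on $[0,\bar\sigma]$, and to the solution $(Y,V)$ of Lemma 3.1 on $[\bar\sigma,S]$. For small $h$, all these steps have $s_k^Ty_k>0$.*

*Proof.* Theorem 3.1(a) applies on every compact subinterval of $[0,\bar\sigma)$. Let its right endpoint tend to $\bar\sigma$, and use the unit speed and (2.2). For small $\delta$ we obtain, uniformly for $|\sigma-\bar\sigma|\le\delta$,

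$$\|X_h-\bar x\|\le|\sigma-\bar\sigma|+o(1),\qquad \|U_h-\nu(X_h)\|\le C(\sigma-\bar\sigma)_++o(1), \tag{3.5}$$

where $C$ does not depend on $\delta$. On this interval $|\gamma_k|$ and $\chi_k$ are $O(\delta)$. For small $\delta$, Lemma 2.1(d) then gives $\beta_k\ge0$, and $D(X_h,U_h)$ has the sign of $\theta$ and stays away from zero.

By (3.2), $\Gamma(X_h)$ decreases at a rate bounded away from zero. After decreasing $\delta$, (3.5) gives

$$\Gamma(X_h)+2L\|U_h-\nu(X_h)\|^2\le-c(\sigma-\bar\sigma)+o(1)\quad\text{on }[\bar\sigma,\bar\sigma+\delta]. \tag{3.6}$$

Let $(X,U)$ be a subsequential limit on $[0,\bar\sigma+\delta]$ given by Theorem 3.2. Then $X=Z$ on $[0,\bar\sigma]$, and $\Gamma(X)<0$ afterwards. We identify this limit in each case.

*Case 1: $\theta<0$.* By (3.1), $Q(X,U)\le0$ at almost every $\sigma_1\in(\bar\sigma,\bar\sigma+\delta)$. Fix such a point. There is $\varepsilon\in(0,L]$ such that, for small $h$, the left side of (3.6) is at most $-\varepsilon$ on $[\sigma_1,\bar\sigma+\delta]$.

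At a vertex $x=x_{k+1}$ beyond $\sigma_1$, put $M=\max\{Q(x,u_k),-\varepsilon\}$ and $B=H(x)-MI$. Then $\|B\|\le2L$. Since $\beta_k\ge0$, the new direction is parallel to $v=\lambda u_k+(1-\lambda)\nu$ for some $\lambda\in[0,1]$, and

$$\begin{aligned}v^TBv&=\lambda u_k^TBu_k+(1-\lambda)\nu^TB\nu-\lambda(1-\lambda)(u_k-\nu)^TB(u_k-\nu)\\&\le(1-\lambda)\big(\Gamma(x)-M+2L\|u_k-\nu\|^2\big)\le0.\end{aligned}$$

Thus $Q(x,u_{k+1})\le M$. Between vertices, $Q(X_h,U_h)$ has derivative $D\le-c$. In the limit,

$$Q(X,U)(\sigma)\le\max\{-\varepsilon,-c(\sigma-\sigma_1)\}<0\qquad(\sigma>\sigma_1).$$

Let $\sigma_1\downarrow\bar\sigma$. Then (3.1) forces $U=\nu(X)$ almost everywhere, so $X=Z$.

*Case 2: $\theta>0$.* Apply Lemma 2.2 on a fixed compact neighbourhood of $(\bar x,\bar u)$, and take $\delta$ so small that $|\gamma_k|\le\gamma_*$. We have $\gamma_k>0$ at $\bar\sigma-\delta$, so (2.3) gives $\gamma_k>0$ up to $\bar\sigma+\delta$. Hence $Q(X,U)\ge0$.

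Since $\Gamma(X)<0$, the first alternative in (3.1) is impossible. So $Q(X,U)=0$ almost everywhere on $(\bar\sigma,\bar\sigma+\delta)$. At such points (3.6) gives

$$2\nu^THU=\Gamma(X)-(\nu-U)^TH(\nu-U)\le-c(\sigma-\bar\sigma).$$

Therefore $(X,U)\in\mathcal N_+$ at these points, and for $\sigma\ge\sigma_1>\bar\sigma$ these values lie in a compact subset of $\mathcal N_+$.

Start (3.3) from $(X,U)(\sigma_1)$ at one of these points. By Lemma 3.2 the solution coincides with $(X,U)$ while it exists, and by compactness it exists up to $\bar\sigma+\delta$. Let $\sigma_1\downarrow\bar\sigma$. Then $(X,U)$ solves (3.3), and by (3.5) it tends to $(\bar x,\bar u)$. Lemma 3.1 identifies it with $(Y,V)$.

Lemma 3.2 now extends the uniform convergence to $S$, and (3.5) gives uniformity near $\bar\sigma$. In both cases the limit does not depend on the subsequence, so the whole family converges. □

A small stepsize does not automatically give a small mesh, because $\|d_{k+1}\|$ grows like $\gamma_k^{-2}$. The next theorem shows that it does in the sliding case. The Armijo search of [2] takes the first stepsize among $1,\rho,\rho^2,\dots$ that satisfies $f(x_{k+1})\le f(x_k)+\delta_0g_k^Ts_k$, where $\rho,\delta_0\in(0,1)$.

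**Theorem 3.4.** *Suppose that Assumption 3.1 holds with $\theta>0$, and let $\bar\sigma<S<\sigma^*$. Run the method on $f$ with $\alpha_k\equiv\alpha$, or on $\alpha f$ with the Armijo search. As $\alpha\to0$:*

*(a) The polygon reaches length $S$ in $O(1/\alpha)$ steps, each of length $O(\sqrt\alpha)$, and converges as in Theorem 3.3(b).*

*(b) On compact subintervals of $[0,\bar\sigma)$ we have $\ell_k\asymp\alpha$. On compact subintervals of $(\bar\sigma,S]$ we have $\ell_k\asymp\alpha^{1/2}$ and $\gamma_k\asymp\alpha^{1/4}$, where $\gamma_k$ refers to $f$.*

*Proof.* Consider the auxiliary run in which $\ell_k$ is the point of $[\alpha^2,\alpha^{1/4}]$ nearest to $\alpha\|d_k\|$. Theorem 3.3(b) applies to it. We show that $\ell_k=\alpha\|d_k\|$ up to length $S$.

Lemma 2.1(a) gives $\|d_k\|\ge c$, so the lower cutoff is inactive. Apply Lemma 2.2 on a compact neighbourhood of $(Y,V)([\bar\sigma,S])$. For small $\delta$ and $\alpha$, its hypotheses hold on $[\bar\sigma-\delta,S]$. Up to $\bar\sigma-\delta$, Theorem 3.1(a) gives $\gamma_k\ge c$ and hence $\|d_{k+1}\|\le C$.

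Beyond that point, suppose that $\gamma_k\ge a\alpha^{1/4}$, with $a$ fixed below. Then $\alpha\|d_{k+1}\|\le Ca^{-2}\sqrt\alpha$, so the upper cutoff is inactive. Inequality (2.3) gives

$$\gamma_{k+1}\ge\gamma_k-C_1\gamma_k^2+c_2\alpha\gamma_k^{-2},$$

with $c_2>0$ independent of $a$. Choose $(2a)^4=c_2/C_1$. If $\gamma_k\le2a\alpha^{1/4}$, then $\gamma_{k+1}\ge\gamma_k$. Otherwise $\gamma_{k+1}\ge\gamma_k/2\ge a\alpha^{1/4}$. Induction proves (a) for constant stepsizes.

The first claim of (b) follows from Theorem 3.1(a) and Lemma 2.1(a). On $[\sigma_1,S]$ with $\sigma_1>\bar\sigma$, inequality (2.4) gives

$$\gamma_{k+1}\le\gamma_k-c\gamma_k^2+C\sqrt\alpha.$$

While $\gamma_k$ exceeds a large multiple of $\alpha^{1/4}$, this yields $\gamma_{k+1}^{-1}\ge\gamma_k^{-1}+c/2$. That phase lasts $O(\alpha^{-1/4})$ steps and covers a length $O(\alpha^{1/4})$. Afterwards the same inequality keeps $\gamma_k=O(\alpha^{1/4})$. Since $\ell_{k+1}\asymp\alpha\gamma_k^{-2}$, (b) follows.

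Finally, replacing $f$ by $\alpha f$ leaves (1.2) unchanged and multiplies $d_k$ by $\alpha$. The unit stepsize for $\alpha f$ is therefore the stepsize $\alpha$ for $f$. It is accepted at each of the above iterations, because

$$f(x_k+s_k)-f(x_k)-\delta_0g_k^Ts_k\le-(1-\delta_0)c\,\ell_k+\tfrac12L\ell_k^2<0.\qquad\square$$

Thus a fixed interior arc of $Y$ takes $\Theta(\alpha^{-1/2})$ iterations, against $\Theta(\alpha^{-1})$ for an arc of $Z$ before $\bar x$. On the usual time scale $t=k\alpha$, it is crossed instantaneously.

## 4. Examples

We first verify the example of the introduction. For $f_0(\xi,\zeta)=\xi\zeta+\xi^3/6$, put $\pi=\zeta+\xi^2/2$. Then

$$g=\begin{pmatrix}\pi\\ \xi\end{pmatrix},\qquad H=\begin{pmatrix}\xi&1\\1&0\end{pmatrix},\qquad D(x,u)=u_\xi^3,\qquad g^THg=\xi\,\pi(\pi+2),$$

where $u_\xi$ is the first component of $u$. On the parabola $\zeta=-1-\xi^2/2$, the vector $-g=(1,-\xi)^T$ is tangent. So this parabola is the steepest descent path from $(-1,-3/2)$.

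The path from any nearby starting point reaches $\xi=0$ at a point $(0,-e)$ with $e$ near $1$. It has $-2<\pi<0$ on the way, so $\Gamma>0$ until then. At $(0,-e)$ we have $\bar u=(1,0)^T$, $\bar b=(0,1)^T$ and $\theta=e/2\in(0,1)$.

Along $\zeta=-e-\xi^2/4$, the tangent $v=(1,-\xi/2)^T$ satisfies, for $\xi>0$,

$$v^THv=0,\qquad g^Tv=-e-\frac{\xi^2}4<0,\qquad g^THv=\frac\xi2\Big(2-e+\frac{\xi^2}4\Big)>0.$$

Also $D>0$, so this curve with its unit tangent lies in $\mathcal N_+$. In the plane, $V'$ is parallel to $P_Vg$, and differentiating $Q=0$ gives (3.3). Hence this parabola is $Y$, and $\sigma^*=\infty$.

The two paths move arbitrarily far apart, and this can change the outcome of the minimization.

**Theorem 4.1.** *For every $M>0$ there are a smooth $f:\mathbb R^2\to\mathbb R$ with bounded level sets, a nondegenerate local minimizer $\hat x$, and a nonempty open set $\Omega$ with the following property. For each $x_0\in\Omega$, the gradient flow converges to $\hat x$. However, for all sufficiently small $\alpha$, the method of [2] with Armijo search, applied to $\alpha f$, reaches $f(x_k)\le f(\hat x)-M$ in $O(1/\alpha)$ iterations and never rises above that level again.*

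*Proof.* Near the point $(4,-9)$ of the parabola $\zeta=-1-\xi^2/2$, use the arclength $a$ and the signed normal distance $t$ as coordinates. Add to $f_0$ a function

$$\psi_0(t)\big(\psi_1(a)+A\psi_2(a)t^2\big)$$

supported within distance $1/2$ of that point, with $\psi_0=1$ near $0$. The normal derivative on the parabola remains zero, so the parabola remains invariant under the gradient flow.

Choose $\psi_1$ so that the first critical point $\hat x$ along the parabola is a nondegenerate minimizer of the restricted function. Choose $\psi_2=1$ near this point, and $A$ so large that $H(\hat x)$ is positive definite. The flow from $(-1,-3/2)$ then converges to $\hat x$, and so does the flow from a small neighbourhood $\Omega$.

For $e$ near $1$, the perturbation vanishes near the initial arcs in $\xi\le0$ and near the curves $\zeta=-e-\xi^2/4$. On these curves $f_0=-e\xi-\xi^3/12$, which falls below $f(\hat x)-M-1$ within a bounded region. Modify $f$ outside a larger disc to make it coercive. Theorem 3.4 gives the required iterate, and the Armijo condition keeps the later function values below it. □

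## 5. Conclusion

As the step lengths tend to zero, the directions (1.2) trace the steepest descent path of a convex $C^2$ function. For general $C^2$ functions, away from stationary points, their limits are at almost every point either steepest descent or asymptotic. Under Assumption 3.1, the sign of one third derivative decides which occurs at the first change of curvature. When it is positive, the limit is governed by (3.3), whatever the parameters $p,q$, the truncation and the rule that produces the short steps.

The results do not concern Wolfe steps. We have not treated the borderline case $\theta=0$ or the continuation beyond $\sigma^*$. For $\theta<0$, we have not shown that a small constant stepsize produces short steps.
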